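# Contextual Bandits with Hidden Contexts and Nonlinear Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decisions must often be made when only a distribution of the context is available. For linear rewards this costs little, because the linear UCB algorithm can be run on expected features. We determine what happens for nonlinear rewards. Define the *span dimension* of a reward class at scale ε as the largest number of its functions such that each is ε-far from the linear span of the others. We give an algorithm that reaches average regret ε in a number of rounds polynomial in 1/ε and in this dimension at a scale of order ε. For every class with a sign symmetry, we prove a lower bound that matches up to a polynomial. For such classes we obtain three further results: (i) regret O(√T) is possible only if the class is linear in finitely many features, (ii) a generalized linear model admits regret poly(d)·T^{1−Ω(1)} exactly when its link is a polynomial, and (iii) the d-dimensional logistic bandit, which needs Õ(d²/ε²) rounds with observed contexts, needs d^{Θ(log(1/ε))} rounds with hidden contexts.

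## I. Introduction

Contextual bandits model repeated decisions that rely on side information, as in advertising, health care and recommendation. In each round a learner receives a context, selects an action, and observes the reward of that action. A model of the reward lets the learner generalize across actions. For linear and generalized linear models in dimension $d$, the regret over $T$ rounds is $\tilde O(d\sqrt T)$ however many actions there are [1], [2]. Similar bounds hold for classes of small eluder dimension [3].

These guarantees assume that the context is observed. Kirschner and Krause [4] introduced a model in which the learner sees only the distribution from which the context is drawn. They showed that the usual rates survive for linear and kernel rewards. Their argument exchanges an expectation with an inner product, so it needs a linear representation of the reward. To our knowledge, it has remained open whether this restriction is necessary, and which reward classes can be learned quickly when contexts are hidden.

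The question arises in simple situations. Consider a retailer who selects an offer from a large catalog. The profile of each visitor stays on the visitor's device, and the retailer knows only the distribution of profiles in the visitor's cohort. The feedback is whether a purchase occurs, so a logistic model is natural. This model has $d$ parameters and is close to linear, and one might expect regret $\mathrm{poly}(d)\sqrt T$. We show that no algorithm achieves this.

Our contributions are as follows.

- We introduce the span dimension and give an algorithm whose learning time is polynomial in it. The guarantee holds for every bounded reward class and involves no other complexity measure.
- We prove a polynomially matching lower bound for every class with a sign symmetry (Theorem 3). This covers logistic, probit and pairwise comparison models.
- We prove a converse to [4] for these classes. If any algorithm has regret $\tilde O(\sqrt T)$, then so does linear UCB on suitable expected features. If any algorithm has regret $A\sqrt T$, then the class spans a space of dimension at most $144A^2$ (Theorem 4).
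- We show that every non-polynomial odd link forces linear regret at all horizons polynomial in $d$ (Theorem 5). For the logistic link we determine the learning time up to a polynomial (Theorem 6).

Section II states the problem and Section III reviews earlier work. Section IV describes the algorithm and Section V proves the general bounds. Section VI applies them to generalized linear rewards, and Section VII concludes.

## II. Notations and Problem Formulation

We begin with observed contexts. Let $\mathcal Z$ be a measurable space of features and let $\mathcal F$ be a known nonempty class of measurable functions $\mathcal Z\to[-1,1]$. In round $t$ there is a finite action set $\mathcal X_t$, and the context $c_t=(z_{t,x})_{x\in\mathcal X_t}$ lists a feature for each action. The learner selects $x_t$ and receives $y_t$.

**Assumption 1.** There is an unknown $f^\star\in\mathcal F$ such that $y_t\in[-1,1]$ has mean $f^\star(z_{t,x_t})$, conditionally on the past, $c_t$ and $x_t$.

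With *hidden contexts*, $c_t$ is drawn from a distribution $\mu_t$, independently of the past and of the action. The learner sees $\mathcal X_t$ and $\mu_t$ before acting and never sees $c_t$. The sequence $(\mathcal X_t,\mu_t)$ is arbitrary, is fixed in advance, and is revealed one round at a time. There is no bound on $|\mathcal X_t|$.

For a signed measure $a$ on $\mathcal Z$, write $a(f)=\int f\,da$ and let $\|a\|$ be its total variation norm. For functions, $\|f\|=\sup_z|f(z)|$, and all distances refer to this norm. Let $\nu_{t,x}$ be the law of $z_{t,x}$ under $\mu_t$. As in [4], the learner competes with the best action given $\mu_t$:
$$
\mathcal R_T=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}\nu_{t,x}(f^\star)-\nu_{t,x_t}(f^\star)\Big).
$$
Let $\mathcal R^\star_T$ be the minimax value of $\mathcal R_T$, where the worst case is over $f^\star$, the sequence and the reward noise. The *learning time* is
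$$
\mathcal T(\varepsilon)=\inf\{T\ge1:\mathcal R_T^\star\le\varepsilon T\}.
$$

Our lower bounds use the next assumption. Our upper bounds do not.

**Assumption 2 (sign symmetry).** For each $z\in\mathcal Z$ there is $z^-\in\mathcal Z$ with $f(z^-)=-f(z)$ for all $f\in\mathcal F$.

This holds for $f(z)=\sigma(\langle\theta,z\rangle)$ on a ball when $\sigma$ is odd, which includes logistic and probit models with outcomes coded as $\pm1$. It also holds for comparison models $f(z,z')=\sigma(r(z)-r(z'))$ with $\sigma$ odd and $r$ in any class.

**Definition 1.** Functions $f_1,\dots,f_n$ are *$\varepsilon$-independent* if each is at distance at least $\varepsilon$ from the linear span of the others. Equivalently,
$$
\Big\|\sum_i\alpha_if_i\Big\|\ge\varepsilon\max_i|\alpha_i|\quad\text{for all }\alpha\in\mathbb R^n. \tag{1}
$$
The *span dimension* $\mathrm{sd}(\varepsilon)$ is the supremum of the sizes of $\varepsilon$-independent families in $\mathcal F$. The *approximate rank* $\mathrm{rk}(\varepsilon)$ is the least dimension of a linear space of bounded measurable functions that is within distance $\varepsilon$ of every $f\in\mathcal F$.

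In Banach space theory, families satisfying (1) are called uniformly minimal. A subfamily of an $\varepsilon$-independent family is $\varepsilon$-independent. Logarithms are natural, and $c,C$ denote positive absolute constants unless a dependence is indicated.

## III. Related Work

Bandits with context distributions were introduced in [4] for linear and kernel rewards. A related linear model, in which the learner sees a noisy prediction of the context, is studied in [5]. For nonlinear classes, Anderson and Benedikt [6] show that agnostic PAC and online learnability pass from a class to its expectations. The reduction in [7] turns online regression guarantees into bandit guarantees, at a cost polynomial in the number of actions. Our concern is with guarantees that avoid this cost.

A second line of work develops complexity measures for structured bandits. These include the eluder dimension [3], [8], its distributional form [9], the scale-sensitive star number [10], and the decision-estimation coefficient [11]. They can be applied to the maps $\nu\mapsto\nu(f)$, but the resulting upper bounds also contain a separate estimation complexity. For a fixed action set, learnability is characterized in [12], [13]. The upper and lower bounds there can be exponentially far apart for nonconvex classes. We take the worst case over action sets and obtain polynomially matching bounds from one property of $\mathcal F$, which need not be convex.

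Lower bounds with observed features are known for links that are flat near the origin, such as the ReLU [14] and monomials [15]. In [16], a cancellation between rewards gives an exponential separation between per-step and summed feedback in reinforcement learning. Section VI uses cancellations in a similar spirit and shows that every non-polynomial odd link permits them.

Several of our tools come from earlier work. The optimistic weight update follows Feel-Good Thompson sampling [17]. Averaging a greedy policy over contexts appears for linear bandits in [18]. The leave-one-out counting follows arguments for the star number and the inference dimension in active learning [19], [20]. The last step of Theorem 2 is the classical argument of [21], and the smoothing in Theorem 5 is a device from [22].

## IV. Solution Approach: Testing Averaged Policies

We cover $\mathcal F$ by finitely many small cells and associate a greedy policy with the center of each cell. The class may be arbitrarily complex inside a cell, so the algorithm does not attempt to predict individual rewards accurately. Over a block of rounds, however, a policy induces one averaged distribution on $\mathcal Z$, and the mean reward of this distribution can be measured accurately. The algorithm measures a few sampled policies and discards every cell that contains no function consistent with the measurements. Among the remaining cells, it favors those whose centers predict high reward.

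Fix $0<\varepsilon\le1/4$ and an integer $n\ge\max\{1,\mathrm{sd}(\varepsilon)\}$.

**Construction of the cells.** The span dimension controls how many cells are needed.

**Lemma 1.** There are $g_1,\dots,g_M\in\mathcal F$ with $M\le(6/\varepsilon)^n$ such that the cells $\mathcal F_j=\{f\in\mathcal F:\|f-g_j\|\le4\varepsilon\}$ cover $\mathcal F$.

*Proof.* Let $P\subseteq\mathcal F$ be a finite nonempty set with pairwise distances greater than $4\varepsilon$, and let $E$ be a space of bounded functions of dimension at most $n$. Each element of $P$ within distance $\varepsilon$ of $E$ has an approximant in $E$ of norm at most $1+\varepsilon$. These approximants are more than $2\varepsilon$ apart. Comparing volumes in $E$ shows that there are at most $(3/\varepsilon)^n$ of them.

Now draw $n+1$ elements of $P$ uniformly and independently. They cannot be $\varepsilon$-independent, so one of them is within $\varepsilon$ of the span of the others. A union bound gives $1\le(n+1)(3/\varepsilon)^n/|P|$, and hence $|P|\le(6/\varepsilon)^n$. A maximal such $P$ provides the centers. ∎

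Let $\pi_j(t)\in\arg\max_{x\in\mathcal X_t}\nu_{t,x}(g_j)$, with ties broken by a fixed rule. Set
$$
m=\Big\lceil\frac{n+1}{\varepsilon}\Big\rceil,\quad 
\tau=\frac{\varepsilon}{2n+1},\quad 
L=\Big\lceil\frac{n\log(6/\varepsilon)}{\varepsilon^2}\Big\rceil,\quad 
B=\Big\lceil\frac{4m}{\tau^2}\log\frac{2mL}{\varepsilon}\Big\rceil .
$$

**Algorithm 1: Optimistic elimination with averaged policies**

Initialize $w_1(j)=1$ for $j=1,\dots,M$. For each block $l=1,\dots,L$ of $B$ rounds:

1. Let $p_l$ be $w_l$ normalized to sum to one, or uniform if $w_l=0$. Draw $J_1,\dots,J_m$ independently from $p_l$.
2. In each round $t$ of the block, draw $I_t$ uniformly from $\{1,\dots,m\}$, play $\pi_{J_{I_t}}(t)$, and observe $y_t$.
3. At the end of the block, compute the following for all $j\le M$ and $i\le m$, with sums over the rounds of the block:
$$
\bar\nu_{l,j}=\frac1B\sum_t\nu_{t,\pi_j(t)},\qquad v_l(j)=\bar\nu_{l,j}(g_j),\qquad \hat y_i=\frac mB\sum_t\mathbf 1\{I_t=i\}\,y_t .
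$$
4. Declare that cell $j$ *passes* if some $f\in\mathcal F_j$ satisfies $|\bar\nu_{l,J_i}(f)-\hat y_i|\le\tau$ for all $i$.
5. Set $w_{l+1}(j)=w_l(j)\,e^{\varepsilon v_l(j)}\,\mathbf 1\{j\text{ passes}\}$.

Let $\mathcal E$ be the event that $|\hat y_i-\bar\nu_{l,J_i}(f^\star)|\le\tau$ for every $i$ in every block.

**Lemma 2.** $\mathbb P(\mathcal E)\ge1-\varepsilon$.

*Proof.* Condition on the history before a block and on $J_1,\dots,J_m$. The variables
$$
m\mathbf 1\{I_t=i\}y_t-\nu_{t,\pi_{J_i}(t)}(f^\star)
$$
are martingale differences, bounded by $2m$ and with conditional variance at most $m$. Bernstein's inequality for martingales bounds the probability that their sum exceeds $B\tau$ in absolute value by $2e^{-B\tau^2/(4m)}\le\varepsilon/(mL)$. A union bound completes the proof. ∎

## V. Regret Analysis

Both the upper and the lower bound rest on a dual description of independence.

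**Lemma 3.** Let $f_1,\dots,f_k\in\mathcal F$ and $\varepsilon>0$.

(a) If the functions are $\varepsilon$-independent, there are finitely supported signed measures $a_i$ with $\|a_i\|\le1$ and $a_i(f_j)=\frac\varepsilon2\mathbf 1\{i=j\}$.

(b) If signed measures $a_i$ with $\|a_i\|\le1$ satisfy $|a_i(f_i)|-\sum_{j\ne i}|a_i(f_j)|\ge\varepsilon$ for every $i$, then the functions are $\varepsilon$-independent.

*Proof.* (a) Let $K\subset\mathbb R^k$ be the convex hull of the vectors $\pm(f_1(z),\dots,f_k(z))$ for $z\in\mathcal Z$. Its support function is $\alpha\mapsto\|\sum_i\alpha_if_i\|$. By (1), the closure of $K$ contains the $\ell_1$ ball of radius $\varepsilon$. Since $K$ is convex, it contains the interior of that ball, and in particular each $\frac\varepsilon2e_i$. Writing this vector as a convex combination gives $a_i$.

(b) Given $\alpha$, choose $i$ with $|\alpha_i|$ maximal. Then $\|\sum_j\alpha_jf_j\|\ge|\sum_j\alpha_ja_i(f_j)|\ge\varepsilon|\alpha_i|$. ∎

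### A. Upper bound

Fix a block $l$. Say that cell $j$ *overestimates* if
$$
v_l(j)-\bar\nu_{l,j}(f^\star)>8\varepsilon.
$$
Say that $j$ is *compatible* with a list of cells if some $f\in\mathcal F_j$ satisfies $|\bar\nu_{l,j'}(f-f^\star)|\le2\tau$ for every $j'$ in the list. Neither notion depends on the learner's randomness, because the sequence $(\mathcal X_t,\mu_t)$ is fixed in advance.

**Lemma 4.** In any list of cells, at most $n+1$ entries both overestimate and are compatible with the list of all other entries.

*Proof.* Suppose that there are $n+2$ such entries $j_0,\dots,j_{n+1}$. Put $a_i=\bar\nu_{l,j_i}$ and let $f_i\in\mathcal F_{j_i}$ witness compatibility. Since $\|f_i-g_{j_i}\|\le4\varepsilon$,
$$
a_i(f_i-f^\star)>4\varepsilon,\qquad |a_i(f_k-f^\star)|\le2\tau\quad(k\ne i).
$$
Relabel the entries so that $|a_0(f^\star)|$ is maximal. Choose $\kappa_i\in[-1,1]$ with $a_i(f^\star)=\kappa_ia_0(f^\star)$, and set $b_i=(a_i-\kappa_ia_0)/2$. Then $\|b_i\|\le1$ and $b_i(f^\star)=0$. For distinct $i,k\in\{1,\dots,n+1\}$ it follows that
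$$
b_i(f_i)\ge2\varepsilon-\tau,\qquad|b_i(f_k)|\le2\tau .
$$
Because $2\varepsilon-\tau-2n\tau=\varepsilon$, Lemma 3(b) shows that $f_1,\dots,f_{n+1}$ are $\varepsilon$-independent. This contradicts $\mathrm{sd}(\varepsilon)\le n$. ∎

**Theorem 1.** Algorithm 1 runs for $T_0=LB\le Cn^4\varepsilon^{-5}\log^2(n/\varepsilon)$ rounds and satisfies $\mathcal R_{T_0}\le18\varepsilon T_0$.

*Proof.* The bound on $T_0$ follows from the choice of parameters. Fix $j^\star$ with $f^\star\in\mathcal F_{j^\star}$. Let $\rho_l$ be the expected regret per round in block $l$, conditionally on the history before the block.

The average optimal reward in the block is at most $v_l(j^\star)+4\varepsilon$. The learner's conditional expected reward per round is $\sum_jp_l(j)\bar\nu_{l,j}(f^\star)$. Writing $O_l$ for the set of overestimating cells, we obtain
$$
\rho_l\le v_l(j^\star)-\langle p_l,v_l\rangle+12\varepsilon+2p_l(O_l). \tag{2}
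$$

Let $q_l$ be the $p_l$-mass of the cells that do not pass. Let $u_l$ be the $p_l$-mass of the cells that overestimate and are compatible with $J_1,\dots,J_m$. On $\mathcal E$, every passing cell is compatible with this list, so
$$
p_l(O_l)\le q_l+u_l. \tag{3}
$$
To bound $u_l$, take one more independent draw $J_0\sim p_l$. Then $\mathbb Eu_l$ is the probability that $J_0$ overestimates and is compatible with the other draws. The $m+1$ draws are exchangeable, so Lemma 4 gives
$$
\mathbb Eu_l\le\frac{n+1}{m+1}\le\varepsilon. \tag{4}
$$

On $\mathcal E$ the cell $j^\star$ always passes. Let $W_l=\sum_jw_l(j)$. Using $e^s\le1+s+s^2$ for $|s|\le1$, and $e^{-\varepsilon}\ge2\varepsilon$, we have
$$
\frac{W_{l+1}}{W_l}\le1+\varepsilon\langle p_l,v_l\rangle+\varepsilon^2-2\varepsilon q_l .
$$
Also $W_1=M$ and $W_{L+1}\ge\exp(\varepsilon\sum_lv_l(j^\star))$. Taking logarithms and applying Lemma 1 yields, on $\mathcal E$,
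$$
\sum_{l=1}^L\big(v_l(j^\star)-\langle p_l,v_l\rangle+2q_l\big)\le\frac{\log M}{\varepsilon}+L\varepsilon\le2L\varepsilon . \tag{5}
$$

By (2), (3) and (5), $\sum_l\rho_l\le14L\varepsilon+2\sum_lu_l$ on $\mathcal E$. Outside $\mathcal E$ the sum is at most $2L$. Lemma 2 and (4) now give $\mathbb E\sum_l\rho_l\le18L\varepsilon$. Multiplying by $B$ proves the claim. ∎

### B. Lower bound and characterization

**Theorem 2.** Under Assumption 2, for every $\varepsilon>0$, every integer $n$ with $2\le n\le\mathrm{sd}(\varepsilon)$, and every $T$,
$$
\mathcal R_T^\star\ge\tfrac1{12}\min\{\varepsilon T,\sqrt{nT}\}.
$$
This holds even when the same finitely supported context distribution is used in every round.

*Proof.* Take $\varepsilon$-independent $f_1,\dots,f_n\in\mathcal F$. Necessarily $\varepsilon\le1$. Put $\Delta=\min\{\varepsilon/2,\sqrt{n/(8T)}\}$. Scaling the measures of Lemma 3(a) gives $a_i(f_j)=\Delta\mathbf 1\{i=j\}$ with $\|a_i\|\le1$.

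We turn $a_i$ into a probability measure $\nu_i$. Replace each negative atom at $z$ by a positive atom of the same size at $z^-$. Then split any missing mass equally between some point $z$ and $z^-$. By Assumption 2, $\nu_i(f)=a_i(f)$ for all $f\in\mathcal F$.

Offer $n$ actions, set $\mu_t=\nu_1\otimes\dots\otimes\nu_n$, and let rewards take values $\pm1$. If $f^\star=f_j$, then action $j$ returns a coin of mean $\Delta$ and every other action returns a fair coin. Write $\mathbb E_j$ for expectation in this environment, and $\mathbb E_0$ for the reference experiment in which all coins are fair. Let $N_j$ be the number of plays of action $j$.

The relative entropy of a fair coin with respect to a coin of mean $\Delta$ is $-\frac12\log(1-\Delta^2)\le\Delta^2$. The chain rule and Pinsker's inequality give
$$
\mathbb E_jN_j\le\mathbb E_0N_j+T\Delta\sqrt{\mathbb E_0N_j/2}.
$$
Averaging over $j$ and using $\sum_jN_j=T$,
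$$
\frac1n\sum_j\mathbb E_jN_j\le\frac Tn+T\Delta\sqrt{\frac T{2n}}\le\frac{3T}4 .
$$
Hence the regret is at least $\Delta T/4$ for some $j$, which implies the stated bound. ∎

Together, the two theorems give our main result.

**Theorem 3.** Let Assumptions 1 and 2 hold, and suppose that $\mathrm{sd}(13\varepsilon)\ge2$. Then
$$
\frac{\mathrm{sd}(13\varepsilon)}{144\,\varepsilon^2}\ \le\ \mathcal T(\varepsilon)\ \le\ C\,\frac{\mathrm{sd}(\varepsilon/18)^4}{\varepsilon^5}\,\log^2\frac{\mathrm{sd}(\varepsilon/18)}{\varepsilon}.
$$

*Proof.* The upper bound is Theorem 1 at scale $\varepsilon/18$. For the lower bound, suppose that $\mathcal R_T^\star\le\varepsilon T$. Theorem 2 at scale $13\varepsilon$ forces $\sqrt{nT}\le12\varepsilon T$ for every integer $n$ with $2\le n\le\mathrm{sd}(13\varepsilon)$. ∎

The approximate rank cannot replace the span dimension here. Take $\mathcal Z=\{\pm1,\dots,\pm M\}$ and $f_i(z)=\mathrm{sign}(z)\mathbf 1\{|z|=i\}$. Then $\mathrm{sd}(1)=M$, whereas the Johnson–Lindenstrauss lemma gives $\mathrm{rk}(\varepsilon)=O(\varepsilon^{-2}\log M)$. The same example underlies lower bounds for misspecified linear bandits [23].

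### C. Square-root regret requires linear features

For regret near $\sqrt T$, the approximate rank does give the right criterion. We first extract features from a bound on the span dimension.

**Lemma 5.** If $0<\varepsilon\le1/4$ and $n\ge\max\{1,\mathrm{sd}(\varepsilon)\}$ is an integer, then $\mathrm{rk}(5\varepsilon)\le5n^2\log(6/\varepsilon)$.

*Proof.* In any list of functions from $\mathcal F$, the entries at distance at least $\varepsilon$ from the span of all other entries form an $\varepsilon$-independent family. There are therefore at most $n$ of them.

Let $U$ be a nonempty set of centers from Lemma 1, and draw $2n+1$ independent uniform elements of $U$. By exchangeability, the last draw is at distance at least $\varepsilon$ from the span of the first $2n$ with probability less than $1/2$. So some $2n$ elements span a space that is within $\varepsilon$ of more than half of $U$.

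Start with all the centers, remove those approximated in this way, and repeat. At most $\log_2M+1$ steps are needed. The selected functions span a space within $5\varepsilon$ of all of $\mathcal F$, and its dimension is at most $2n(\log_2M+1)\le5n^2\log(6/\varepsilon)$. ∎

We use the following standard guarantee.

**Proposition 1 ([1]).** Consider a linear bandit in $\mathbb R^r$ with changing action sets and rewards in $[-1,1]$. Suppose that the parameter and all feature vectors have Euclidean norm at most $\sqrt r$, and that all mean rewards lie in $[-1,1]$. Then linear UCB has expected regret at most $Cr\sqrt T\log(2rT)$.

The next lemma is the expected-feature reduction of [4], with a negligible approximation error added.

**Lemma 6.** If $r\ge\max\{1,\mathrm{rk}(T^{-2})\}$ is an integer, then linear UCB on suitable expected features has regret at most $Cr\sqrt T\log(2rT)$.

*Proof.* Let $\delta=T^{-2}$ and let $E$ be an approximating space of dimension at most $r$. By Auerbach's lemma, $E$ has a basis of unit-norm functions in which every $g\in E$ has coefficients bounded by $\|g\|$. Let $\phi(z)$ be the vector of these basis functions.

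Dividing an approximant of $f^\star$ by $1+\delta$ gives $g=\langle\theta,\phi\rangle$ with $\|g\|\le1$ and $\|g-f^\star\|\le2\delta$. Round each reward randomly to $\pm1$, preserving its mean, and run linear UCB on the vectors $\int\phi\,d\nu_{t,x}$.

If the reward function were $g$, Proposition 1 would apply. The runs under $g$ and $f^\star$ can be coupled to agree except with probability $T\delta$. Their regrets thus differ by at most $2T^2\delta+4T\delta\le6$. ∎

**Theorem 4.** Let Assumptions 1 and 2 hold. Suppose that $\mathcal R_T^\star\le A\sqrt T\log^b(eT)$ for all $T$, where $A\ge1$ and $b\ge0$. Then:

(i) $\mathrm{rk}(\varepsilon)\le C_bA^4\log^{4b+1}(2A/\varepsilon)$ for all $0<\varepsilon\le1$.

(ii) Linear UCB on suitable expected features has regret at most $C_bA^4\sqrt T\log^{4b+2}(2AT)$.

(iii) If $b=0$, the linear span of $\mathcal F$ has dimension at most $144A^2$.

*Proof.* For an integer $n$ with $2\le n\le\mathrm{sd}(\varepsilon)$, apply Theorem 2 with $T=\lceil n/\varepsilon^2\rceil$. This gives
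$$
n\le144A^2\log^{2b}(2en/\varepsilon^2), \tag{6}
$$
and therefore $\mathrm{sd}(\varepsilon)\le C_bA^2\log^{2b}(2A/\varepsilon)$. Lemma 5 at scale $\varepsilon/5$ yields (i), and Lemma 6 then yields (ii). Every finite linearly independent family satisfies (1) for some $\varepsilon>0$, so (6) with $b=0$ proves (iii). ∎

## VI. Application: Generalized Linear Rewards

Let $\sigma:[-1,1]\to[-1,1]$ be continuous and odd, let $\mathcal Z$ be the unit ball of $\mathbb R^d$, and let
$$
\mathcal F=\{z\mapsto\sigma(\langle\theta,z\rangle):\|\theta\|_2\le1\}.
$$
Assumption 2 holds with $z^-=-z$. If $\sigma'$ lies between two positive constants, the regret with observed contexts is $\tilde O(d\sqrt T)$ [2], [3].

For independent uniform unit vectors $u,u'\in\mathbb R^q$, the standard moment formula is
$$
\mathbb E\langle u,u'\rangle^{2j}=\frac1{P_j(q)},\qquad P_j(q)=\prod_{i=1}^{j}\Big(1+\frac{q-1}{2i-1}\Big).
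$$

**Lemma 7.** Suppose that each unit vector $u\in\mathbb R^q$ is assigned a function $f_u\in\mathcal F$ and a signed measure $a_u$ with $\|a_u\|\le1$, such that $a_u(f_{u'})=h(\langle u,u'\rangle)$. If $|h(1)|=\Delta>0$ and $|h(w)|\le A\Delta w^{2j}$ on $[-1,1]$, then
$$
\mathrm{sd}(\Delta/2)\ge\frac{P_j(q)}{8A}.
$$

*Proof.* Draw $M=\lceil P_j(q)/(4A)\rceil$ independent uniform unit vectors $u_i$. For each $i$, the sum $\sum_{k\ne i}|a_{u_i}(f_{u_k})|$ has expectation at most $\Delta/4$. It is therefore at most $\Delta/2$ with probability at least $1/2$. In some outcome, at least $M/2$ indices have this property. Apply Lemma 3(b) to those indices. ∎

### A. General links

**Theorem 5.** If $\sigma$ is a polynomial of degree $k$, then $\mathcal R_T^\star\le Cr\sqrt T\log(2rT)$ with $r=\binom{d+k}{k}$. Otherwise, for every integer $j\ge1$ there are $c_{\sigma,j}>0$ and $d_{\sigma,j}$ such that
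$$
\mathcal R_T^\star\ge c_{\sigma,j}\,T\qquad\text{for all }d\ge d_{\sigma,j}\text{ and }T\le d^{\,j}.
$$

*Proof.* The first claim follows from Lemma 6, since polynomials of degree at most $k$ form a space of dimension $r$.

Suppose that $\sigma$ is not a polynomial. There is $b\in(-1,1)$ such that $\sigma$ is not a polynomial of degree less than $2j$ on any neighborhood of $b$. Indeed, local polynomials would otherwise agree on overlaps and form a global one. Choose $\eta>0$ with $|b|+2\eta\le1$. For a smooth probability density $\varphi$ supported in $[-\eta,\eta]$, define
$$
\tilde\sigma(v)=\int\sigma(b+\xi+v)\,\varphi(\xi)\,d\xi,\qquad|v|\le\eta .
$$
This function is smooth, and it converges uniformly to $\sigma(b+\cdot)$ as $\varphi$ concentrates at zero. Polynomials of degree less than $2j$ form a closed space, so we may fix $\varphi$ such that $\tilde\sigma$ is not one of them.

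By the Hahn–Banach theorem, there is a signed measure $\lambda$ of norm one on $[-1,1]$ that annihilates these polynomials and satisfies $\Delta:=\int\tilde\sigma(\eta s)\,d\lambda(s)>0$. Put $h(w)=\int\tilde\sigma(\eta sw)\,d\lambda(s)$. Taylor's theorem at zero gives $|h(w)|\le A\Delta w^{2j}$. Here $A$ and $\Delta$ depend only on $\sigma$ and $j$.

For a unit vector $u\in\mathbb R^{d-1}$, $|\xi|\le\eta$ and $|s|\le1$, set
$$
\theta_u=\big(\sqrt{1-\eta},\ \sqrt\eta\,u\big),\qquad z_{u,\xi,s}=\Big(\frac{b+\xi}{\sqrt{1-\eta}},\ s\sqrt\eta\,u\Big).
$$
Both vectors lie in the unit ball, and $\langle\theta_{u'},z_{u,\xi,s}\rangle=b+\xi+\eta s\langle u,u'\rangle$. Let $f_u$ have parameter $\theta_u$, and let $a_u$ be the image of $\varphi(\xi)\,d\xi\otimes\lambda$ under $(\xi,s)\mapsto z_{u,\xi,s}$. Then $a_u(f_{u'})=h(\langle u,u'\rangle)$.

Lemma 7 gives $\mathrm{sd}(\Delta/2)\ge P_j(d-1)/(8A)\ge c'_{\sigma,j}d^{\,j}$, which is at least $2$ for large $d$. Theorem 2 completes the proof. ∎

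### B. The logistic link

With outcomes coded as $\pm1$, the logistic model has $\sigma(w)=\tanh(w/2)$.

**Theorem 6.** There is an absolute constant $\varepsilon_0>0$ with the following property. For the logistic link, let $d\ge2$, $0<\varepsilon\le\varepsilon_0$, $k=\lceil\log(1/\varepsilon)\rceil$ and $N=\binom{d+k}{k}$. Then
$$
c\,N^{c}\varepsilon^{-2}\le\mathcal T(\varepsilon)\le C\,N^{C}\varepsilon^{-5}.
$$
In particular, $\mathcal T(\varepsilon)=d^{\Theta(\log(1/\varepsilon))}$ whenever $e^{-\sqrt d}\le\varepsilon\le\varepsilon_0$.

*Proof.* Write $\sigma(w)=\sum_l\sigma_lw^l$. The partial fraction expansion
$$
\tanh(w/2)=\sum_{i\ge0}\frac{4w}{w^2+(2i+1)^2\pi^2}
$$
shows that $\sigma_l=0$ for even $l$, and that $4\pi^{-l-1}\le|\sigma_l|\le5\pi^{-l-1}$ for odd $l$. Consequently,
$$
S_p:=\sum_{l>p}|\sigma_l|\le6\pi^{-p-2}. \tag{7}
$$

*Lower bound.* Let $p=2j+1$. We use Bernstein's classical growth lemma: a polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$ is bounded by $\varrho^D$ inside the ellipse with foci $\pm1$ whose semiaxes sum to $\varrho$.

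The complex disc of radius $1/3$ lies in such an ellipse with $\varrho=(1+\sqrt{10})/3\le e^{1/3}$. By Cauchy's estimate, the coefficient of $s^p$ in a polynomial of degree at most $3p$ is at most $(3e)^p$ times its supremum on $[-1,1]$, in absolute value. The Hahn–Banach theorem thus provides a signed measure $\lambda$ on $[-1,1]$ with $\|\lambda\|\le1$ and
$$
\int s^l\,d\lambda(s)=(3e)^{-p}\,\mathbf 1\{l=p\}\qquad(0\le l\le3p).
$$

Put $h(w)=\int\sigma(sw)\,d\lambda(s)$ and $\gamma=|\sigma_p|(3e)^{-p}$. Since $3e\pi<26$, we have $\gamma\ge26^{-p}$. Since $3e<\pi^2$, (7) gives $S_{3p}\le\gamma/2$. Therefore
$$
\tfrac12\gamma|w|^p\le|h(w)|\le\tfrac32\gamma|w|^p\qquad(|w|\le1).
$$
Apply Lemma 7 with $q=d$, $f_u=\sigma(\langle u,\cdot\rangle)$ and $A=3$, taking $a_u$ to be the image of $\lambda$ under $s\mapsto su$. This yields
$$
\mathrm{sd}\big(26^{-2j-1}/4\big)\ge\frac{P_j(d)}{24}\ge\frac1{24}\binom{d+j}{j}^{1/4}. \tag{8}
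$$
The last step uses $1+\frac{d-1}{2i-1}\ge1+\frac d{4i}\ge(1+\frac di)^{1/4}$.

Choose the largest $j$ with $26^{-2j-1}/4\ge13\varepsilon$. For $\varepsilon_0$ small enough, $k/10\le j\le k$. The sequence $i\mapsto\log\binom{d+i}{i}$ is concave and vanishes at zero, so (8) gives $\mathrm{sd}(13\varepsilon)\ge N^{1/40}/24$. Since $N\ge k$, this is at least $2$ for small $\varepsilon_0$. Theorem 3 now gives the lower bound.

*Upper bound.* Let $f_1,\dots,f_M$ be $\varepsilon$-independent, with parameters $\theta_1,\dots,\theta_M$, and take the measures $a_i$ of Lemma 3(a). Expanding $\sigma$ gives the matrix identity
$$
\frac\varepsilon2I_M=\sum_l\sigma_lH^{(l)},\qquad H^{(l)}_{ii'}=\Big\langle\int z^{\otimes l}\,da_i(z),\ \theta_{i'}^{\otimes l}\Big\rangle .
$$
The entries of $H^{(l)}$ are inner products between two families of vectors of norm at most one, so its trace norm is at most $M$.

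The matrix $H=\sum_{l\le k}\sigma_lH^{(l)}$ has rank at most $N$, because each row evaluates a polynomial of degree at most $k$ at the parameters. Thus $\frac\varepsilon2I_M-H$ acts as multiplication by $\varepsilon/2$ on a space of dimension at least $M-N$. Comparing trace norms,
$$
\frac\varepsilon2(M-N)\le MS_k .
$$
For $k\ge7$, (7) gives $S_k\le e^{-k}/4\le\varepsilon/4$. Hence $M\le2N$, that is, $\mathrm{sd}(\varepsilon)\le2N$.

Applying this at scale $\varepsilon/18$ gives $\mathrm{sd}(\varepsilon/18)\le2\binom{d+k+3}{k+3}\le2N^2$. Theorem 3 and $\log(N/\varepsilon)\le2N$ give the upper bound. The final assertion follows from $(d/k)^k\le N\le(d+1)^k$. ∎

## VII. Conclusion

For reward classes with a sign symmetry, the span dimension determines the learning time under hidden contexts, up to a polynomial and constant changes of scale. Within this family, linear UCB on expected features attains regret $\tilde O(\sqrt T)$ whenever any algorithm does. Classes that are easy with observed contexts can become much harder: even the logistic model with a unit-norm parameter admits no regret bound of the form $\mathrm{poly}(d)\,T^{1-\Omega(1)}$.

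Several questions remain. Our results concern the number of rounds, and Algorithm 1 is not computationally efficient. Its analysis requires context distributions that do not react to the learner's play. We have not optimized the exponents in Theorem 3, and we do not have a characterization for classes without sign symmetry.
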